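\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\DeclareMathOperator{\cl}{cl}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Parallel Gaussian Degraded Interference Channels: Two Subchannels Nearly Separate, Three Need Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $K$ users who share several parallel real Gaussian interference channels. Each subchannel is degraded (it has a rank-one matrix of nonzero gains), and each may order the receivers differently. For one subchannel, Jose and Vishwanath found the sum capacity in closed form. We examine how far their result extends. For two subchannels, separate coding achieves the whole capacity region to within $\log_2 6$ bits per user, and also to within a factor of $15$, for all $K$ and all gains. The gap per user cannot be made to vanish. The converse requires a new genie receiver, since the genie-MAC bound can be too large by a factor approaching $\sqrt K/2$. For three subchannels, the sum capacity can exceed that of separate coding by a factor arbitrarily close to $K$, which is the most possible. For five subchannels, computing even the sum generalized degrees of freedom is NP-hard.
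\end{abstract}

\section{Introduction}
Few fully connected interference channels with many users have a known sum capacity. One such class is the Gaussian degraded channels, whose gain matrices have rank one. Jose and Vishwanath \cite{JV} showed that successive interference cancellation is sum-rate optimal for them. Their converse constructs a multiple access channel (MAC), called a genie-MAC, whose receiver imitates the original receivers one after another. Tuninetti \cite{Tun} gave other proofs and treated a larger class of scalar channels. Farsani \cite{Far} found the sum capacity of general degraded networks.

A natural next case is a multicarrier channel that is degraded on every carrier. If the order of the receivers changes between carriers, the overall channel is not degraded, and these results do not apply. For broadcast channels the corresponding problem is classical \cite{ElG}, and with private messages separate coding is optimal on any number of Gaussian carriers.

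Interference channels are not separable in general \cite{CJ,CJ2}, even with two users \cite{SSEP}. Separate coding is known to be sum-rate optimal in certain two-user regimes \cite{SSEP,SCKP}, and the two-user capacity region is known to within a constant gap \cite{TT}. The closest $K$-user result that we know is that of Sun and Jafar \cite{SJ}. They assume that treating interference as noise is optimal on each subchannel. Under an invertibility condition, they show that the sum generalized degrees of freedom (GDoF) are separable. Degraded subchannels need not meet their assumption, because the interference can be arbitrarily strong.

Our first goal is to extend the formula of \cite{JV} to two degraded subchannels with arbitrary nonzero gains. We show that separate coding achieves the capacity region to within $\log_2 6<2.59$ bits per user, and to within a factor of $15$ (Theorem~\ref{thm:two}). Neither constant depends on $K$. We also show that the loss can be $0.16$ bit per user, and that the genie-MAC bound cannot prove the theorem.

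Our second goal is to show that the extension stops there. With three degraded subchannels, joint coding can multiply the sum rate by a factor arbitrarily close to $K$ (Theorem~\ref{thm:three}). One might still hope for a different formula that covers any fixed number of subchannels. However, with five subchannels the sum GDoF is NP-hard to compute (Theorem~\ref{thm:five}). This statement is about all codes. It differs in that respect from the hardness of power allocation for a fixed coding scheme \cite{LZ}.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:outer} develops the outer bound. Section~\ref{sec:two} treats two subchannels, and Section~\ref{sec:more} treats three and five. Section~\ref{sec:conc} concludes.

\section{System Model}
\label{sec:model}
There are $K$ transmitter-receiver pairs and $L$ subchannels. On subchannel $l$, the gain from transmitter $j$ to receiver $i$ is a nonzero real number $a_{i,l}b_{j,l}$. After scaling the inputs and outputs, the channel becomes
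\begin{equation}
Y_{i,l}=\sum_{j=1}^K X_{j,l}+Z_{i,l}.
\end{equation}
The input $X_{j,l}$ has average power at most $P_{j,l}$. The noise $Z_{i,l}$ is Gaussian with variance $N_{i,l}$, and is independent over time and over subchannels. The numbers $P_{j,l}$ and $N_{i,l}$ are arbitrary positive reals, known to all terminals. Transmitter $j$ has one message $W_j$, which it may encode jointly over the subchannels. The messages are independent and uniform, and the error criterion is average error probability.

Let $\calC$ be the capacity region and $C_\Sigma$ the sum capacity. The region $\calC^{\sep}$ of \emph{separate coding} is the Minkowski sum of the capacity regions of the $L$ subchannels. It is convex, and it is closed under decreasing rates. Its largest sum rate is denoted by $C_\Sigma^{\sep}$.

\subsection{Notation}
Logarithms are to base $2$, and $\gamma(x)=\frac12\log(1+x)$. We write $[K]=\{1,\ldots,K\}$. A set of users as an argument denotes a sum, as in $R(S)=\sum_{j\in S}R_j$, $P_l(S)=\sum_{j\in S}P_{j,l}$ and $X_l(S)=\sum_{j\in S}X_{j,l}$. For a vector $R$ and a number $c$, the vector $(R-c)^+$ has entries $\max(R_i-c,0)$.

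\subsection{One Subchannel}
List a set $S$ of users by increasing $N_{i,l}$, breaking ties by index. Let $Q_{i,l}$ be the total power on subchannel $l$ of the members of $S$ that precede $i$. The main theorem of \cite{JV} states that the sum capacity of subchannel $l$, used by $S$ alone, is
\begin{equation}
\label{eq:F}
F_l(S)=\sum_{i\in S}\gamma\Big(\frac{P_{i,l}}{N_{i,l}+Q_{i,l}}\Big).
\end{equation}
Hence $C_\Sigma^{\sep}=\sum_l F_l([K])$.

Removing users can only decrease $Q_{i,l}$, so $F_l$ is subadditive. If all noise variances are lowered to a common value, the sum in (\ref{eq:F}) telescopes. Thus, if $S$ is partitioned into blocks $C$ and $0<t_C\le\min_{i\in C}N_{i,l}$, then
\begin{equation}
\label{eq:Fblocks}
F_l(S)\le\sum_C\gamma\big(P_l(C)/t_C\big).
\end{equation}

\section{Outer Bound for Two Subchannels}
\label{sec:outer}
The genie receiver of \cite{JV} reproduces, for each user, all the interference that it has not yet decoded. This is expensive when a user that comes late in the decoding order is very strong on one subchannel. Our genie receiver reproduces only part of this interference. It replaces the rest by codewords of fresh messages that it draws itself.

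Let $L=2$ and $S\subseteq[K]$. For each subchannel $l$, partition $S$ into an ordered list $\calB_l$ of blocks. Give each block $C\in\calB_l$ a number $t_C>0$ such that
\begin{equation}
\label{eq:tC}
2t_C\le N_{i,l}\quad\text{for all } i\in C.
\end{equation}
Let $u(j)$ and $v(j)$ be the positions of the blocks that contain $j$ in $\calB_1$ and $\calB_2$. A \emph{cell} is a nonempty set of the form $D=\{j\in S:u(j)=u,\ v(j)=v\}$. For this cell, define
\begin{align*}
\Lambda_1(D)&=\{j\in S: u(j)<u,\ v(j)=v\},\\
\Lambda_2(D)&=\{j\in S: u(j)=u,\ v(j)<v\}.
\end{align*}
Let $t_l(D)=t_C$, where $C$ is the block of $\calB_l$ that contains $D$.

\begin{lem}
\label{lem:outer}
Every $R\in\calC$ satisfies
\begin{align}
R(S)\le{}&\sum_{l=1}^2\sum_{C\in\calB_l}\gamma\Big(\frac{P_l(C)}{t_C}\Big)\nonumber\\
&+\sum_{l=1}^2\sum_{D}\gamma\Big(\frac{P_l(\Lambda_l(D))}{t_l(D)}\Big),
\label{eq:outer}
\end{align}
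where $D$ runs over the cells.
\end{lem}
\begin{IEEEproof}
Take a sequence of codes with rates $R$, block length $n$ and vanishing error probability. For each $l$, the genie receiver has one antenna for each block $C\in\calB_l$ and one for each cell $D$. They observe
\begin{align*}
\bar Y_{C,l}&=X_l(C)+\bar Z_{C,l},\\
\hat Y_{D,l}&=X_l(\Lambda_l(D))+\hat Z_{D,l}.
\end{align*}
The noises are independent and Gaussian, with variances $t_C$ and $t_l(D)$ respectively.

The genie decodes the cells in order of decreasing $u+v$. Consider a user $i$ in the cell $D$ at position $(u,v)$, and put
\[
U=D\cup\Lambda_1(D)\cup\Lambda_2(D).
\]
The block $C\in\calB_1$ that contains $D$ consists of $D$, of $\Lambda_2(D)$, and of the users at positions $(u,v')$ with $v'>v$. The last group has already been decoded. The genie subtracts its codewords from $\bar Y_{C,1}$ and adds $\hat Y_{D,1}$. The result is $X_1(U)$ plus Gaussian noise of variance $2t_C$. By (\ref{eq:tC}), the genie can add noise to raise this variance to $N_{i,1}$. In the same way, it obtains $X_2(U)$ plus independent noise of variance $N_{i,2}$.

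Next, the genie draws a fresh uniform message for every user in $[K]\setminus U$, and adds the corresponding codewords to both signals. Suppose that the subtractions use the true messages. Then $W_i$ and the two signals have exactly the joint distribution of $(W_i,Y_{i,1}^n,Y_{i,2}^n)$. The genie applies the decoder of receiver $i$ to them. By considering the first error, we see that the probability that it fails to recover all of $W_S$ is at most the sum of the original error probabilities.

By Fano's inequality, $nR(S)-o(n)$ is at most the mutual information between $W_S$ and the antenna outputs. The inputs are independent, so their variances add. Bounding the entropy of each output by that of a Gaussian gives (\ref{eq:outer}).
\end{IEEEproof}

\begin{rem}
The decoding order exists because two users who share a block on one subchannel have only one other subchannel on which to be ranked. With three subchannels, the other two may rank them oppositely. Section~\ref{sec:more} exploits this.
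\end{rem}

\section{Capacity Region of Two Subchannels}
\label{sec:two}

\subsection{Achievability}
We first consider one subchannel and drop the index $l$. The scheme is superposition coding with successive cancellation. We describe the layers by intervals on a power axis, in the manner of rate splitting for the Gaussian MAC \cite{RU}. Define a measure on $(0,\infty)$ by
\[
\mu(E)=\frac{\log e}{2}\int_E\frac{dx}{x},\qquad
\mu([x,y))=\gamma\Big(\frac{y-x}{x}\Big).
\]

Give each user a \emph{floor} $t_i>0$, and fix an order of the users. In this order, user $i$ takes the lowest part of $[t_i,\infty)$ that is still free and has total length $P_i$. Call this set $E_i$. It is a finite union of half-open intervals. We call the procedure \emph{filling}.

\begin{lem}
\label{lem:ach}
Suppose that $N_i\le\lambda t_i$ for all $i$. Then each of the following rate vectors is achievable on the subchannel:
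\begin{enumerate}
\item[(a)] $R_i=(\mu(E_i)-\gamma(\lambda))^+$ for all $i$;
\item[(b)] $R_i=\mu(E_i)/(1+\lambda)$ for all $i$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) Let $E_i^0$ be the lowest part of $E_i$ of length $\min(N_i,P_i)$. The density of $\mu$ is decreasing, so
\[
\mu(E_i^0)\le\mu([t_i,t_i+N_i))\le\gamma(\lambda).
\]
For each maximal interval $[x,y)$ of $E_i\setminus E_i^0$, user $i$ sends an independent Gaussian layer of power $y-x$ and rate just below $\mu([x,y))$. Its total power is at most $P_i$.

If user $i$ has at least one layer, then $E_i^0$ has length $N_i$. Its receiver decodes the layers of all users from the top down, and stops after its own lowest layer. When it reaches $[x,y)$, the remaining layers and $E_i^0$ are disjoint subsets of $(0,x)$. Hence the remaining interference and the noise have total power at most $x$, and the layer is decodable.

(b) Now use every maximal interval of $E_i$ as a layer. Any layer $[x,y)$ that receiver $i$ decodes has $x\ge t_i$. Interference and noise therefore have total power at most $(1+\lambda)x$. By concavity of $\gamma$, the layer supports the rate
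\[
\gamma\Big(\frac{y-x}{(1+\lambda)x}\Big)\ge\frac{\mu([x,y))}{1+\lambda}.
\]
\end{IEEEproof}

\subsection{Outer Bound}
Filling also supplies the blocks for Lemma~\ref{lem:outer}. Let $S$ be an initial segment of the filling order, and let $A=\bigcup_{i\in S}E_i$. Once user $i$ has been placed, all of $[t_i,\sup E_i)$ is occupied. So $t_i$ and $E_i$ lie in a single maximal interval of $A$.

Group the users of $S$ into blocks according to these intervals, and order the blocks from left to right. The left endpoint of an interval belongs to some $E_i$, so it is the smallest floor in its block. The interval of a block $C$ is therefore
\[
[\,t_C,\ t_C+P(C)\,),\qquad t_C=\min_{i\in C}t_i.
\]
It follows that
\begin{align}
\sum_C\gamma(P(C)/t_C)&=\sum_{i\in S}\mu(E_i),\label{eq:main}\\
\sum_{C'<C}P(C')&\le t_C.\label{eq:below}
\end{align}

We return to two subchannels. Given floors $t_{i,l}$ and an order $\pi$ of the users, fill both subchannels in the order $\pi$, and put
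\[
g_i^\pi=\mu(E_{i,1})+\mu(E_{i,2}).
\]

\begin{lem}
\label{lem:eval}
Let $R\in\calC$, and let $S$ be an initial segment of $\pi$.
\begin{enumerate}
\item[(a)] If $t_{i,l}=N_{i,l}/2$, then $R(S)\le g^\pi(S)+|S|$.
\item[(b)] If $t_{i,l}$ is the integer power of $2$ in $(N_{i,l}/4,N_{i,l}/2]$, then $R(S)\le3g^\pi(S)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
In both cases the blocks above satisfy (\ref{eq:tC}). By (\ref{eq:main}), the first double sum in (\ref{eq:outer}) equals $g^\pi(S)$. It remains to bound the second. Note that $\Lambda_l(D)$ lies in the blocks of $\calB_l$ that precede the block containing $D$.

(a) By (\ref{eq:below}), every term is at most $\gamma(1)=1/2$. There are at most $2|S|$ terms.

(b) Fix $l$. As $D$ runs over the cells inside one block of $\calB_l$, the sets $\Lambda_l(D)$ are disjoint. Since $\gamma(x)\le\frac{\log e}{2}x$, the terms of subchannel $l$ sum to at most
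\[
\frac{\log e}{2}\sum_{C'\in\calB_l}P_l(C')\sum_{C>C'}\frac1{t_C}.
\]
The numbers $t_C$ with $C>C'$ are distinct powers of $2$, and each is at least $t_{C'}+P_l(C')$. So the last expression is at most
\[
\log e\sum_{C'}\frac{P_l(C')}{t_{C'}+P_l(C')}\le2\sum_{C'}\gamma\Big(\frac{P_l(C')}{t_{C'}}\Big),
\]
where we used $x/(1+x)\le\ln(1+x)$. Summing over $l$ gives $2g^\pi(S)$.
\end{IEEEproof}

\subsection{Capacity Region}
To combine the bounds we use the greedy argument familiar from polymatroids \cite{Edm}.

\begin{lem}
\label{lem:greedy}
Let $x\in\bbR^K$ satisfy $x(S)\le g^\pi(S)$ for every order $\pi$ and every initial segment $S$ of $\pi$. Then $x$ is, coordinatewise, at most a convex combination of the vectors $g^\pi$.
\end{lem}
\begin{IEEEproof}
Otherwise, the separation theorem gives a vector $w\ge0$ with $w\cdot x>w\cdot g^\pi$ for all $\pi$. Let $\pi$ list the users by decreasing $w_i$. Then $w$ is a nonnegative combination of the indicator vectors of the initial segments of $\pi$. Hence $w\cdot x\le w\cdot g^\pi$, a contradiction.
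\end{IEEEproof}

Using the closed form (\ref{eq:F}), define the polytope
\[
\calP=\{R\ge0: R(S)\le F_1(S)+F_2(S)\ \text{for all }S\}.
\]
By \cite{JV}, $\calC^{\sep}\subseteq\calP$. We can now state the result for two subchannels.

\begin{thm}
\label{thm:two}
Let $L=2$. For every $K$ and all positive powers and noise variances, the following hold.
\begin{enumerate}
\item[(a)] If $R\in\calC$, then $(R-\log6)^+\in\calC^{\sep}$.
\item[(b)] If $R\in\calC$, then $R/15\in\calC^{\sep}$.
\item[(c)] If $R\in\calP$, then $(R-1)^+\in\calC^{\sep}$.
\end{enumerate}
In particular, $\calC$ and $\calP$ are within $\log 6$ bits per user of each other, and
\[
C_\Sigma^{\sep}\le C_\Sigma\le\min\{C_\Sigma^{\sep}+K\log6,\ 15\,C_\Sigma^{\sep}\}.
\]
\end{thm}
\begin{IEEEproof}
(a) Use the floors of Lemma~\ref{lem:eval}(a). By Lemma~\ref{lem:greedy}, the vector with entries $R_i-1$ is at most a convex combination of the $g^\pi$. Lemma~\ref{lem:ach}(a) with $\lambda=2$, applied to both subchannels, gives $(g^\pi-\log3)^+\in\calC^{\sep}$. The function $x\mapsto(x-\log3)^+$ is nondecreasing and convex. So $(R-\log 6)^+$ is at most a convex combination of points of $\calC^{\sep}$.

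(b) Use the floors of Lemma~\ref{lem:eval}(b). Lemma~\ref{lem:greedy} applies to $R/3$, and Lemma~\ref{lem:ach}(b) with $\lambda=4$ gives $g^\pi/5\in\calC^{\sep}$.

(c) Use the floors $t_{i,l}=N_{i,l}$. By (\ref{eq:Fblocks}) and (\ref{eq:main}), Lemma~\ref{lem:greedy} applies to $R$. Conclude as in (a), with $\lambda=1$.
\end{IEEEproof}

\subsection{Two Examples}
We do not claim that the constants in Theorem~\ref{thm:two} are optimal. The first example shows that the sum-rate gap does have the right order in $K$.

\begin{prop}
For $L=2$, every even $K$ and every $\epsilon>0$, there is a channel with
\[
C_\Sigma\ge C_\Sigma^{\sep}+\frac K2\log\frac54-\epsilon.
\]
\end{prop}
\begin{IEEEproof}
Start with two users. On subchannel $1$, let $(P_{1,1},N_{1,1})=(p,1)$ and $(P_{2,1},N_{2,1})=(\frac14,\frac14)$, where $p>1$. On subchannel $2$, exchange the users. By (\ref{eq:F}), $C_\Sigma^{\sep}=\log(2+8p/5)$.

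With Gaussian codes that span both subchannels, both receivers decode both messages at a common rate $R_0$ if
\begin{align*}
R_0&<\min\{\gamma(p)+\gamma(1),\ \gamma(\tfrac14)+\gamma(4p)\},\\
2R_0&<\gamma(p+\tfrac14)+\gamma(4p+1).
\end{align*}
These inequalities hold for $R_0=\frac12\log(2p)$. The gain $2R_0-C_\Sigma^{\sep}$ tends to $\log\frac54$ as $p\to\infty$.

Now take $K/2$ such pairs, and multiply all powers and noise variances of pair $k$ by $M^k$. Fix $p$ and let $M$ be large. A receiver of pair $k$ can then decode and cancel the higher pairs from the top down. The lower pairs increase its noise by a vanishing fraction. Hence every user still achieves $R_0$. By subadditivity of $F_l$, separate coding gives at most $\frac K2\log(2+8p/5)$.
\end{IEEEproof}

The second example concerns the genie-MAC bound of \cite{JV}, which extends to parallel channels as follows. Fix an ordered set $S$. Consider Gaussian MACs with the transmitters of $S$ and with this property: for each $i\in S$, the output of receiver $i$ can be simulated from the MAC output and the inputs of the users that precede $i$ or lie outside $S$. Let $f(S)$ be the infimum of their sum capacities. The bound says that $R(S)\le f(S)$ for every ordered set $S$.

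\begin{prop}
For $L=2$, $K=m^2$ and every $\epsilon>0$, there is a channel on which all the genie-MAC inequalities together allow a sum rate of at least $(\sqrt K/2-\epsilon)\,C_\Sigma$.
\end{prop}
\begin{IEEEproof}
Index the users by $(u,v)\in[m]^2$. User $(u,v)$ has noise variances $M^u$ and $M^v$, and powers $pM^u$ and $pM^v$, on the two subchannels. We show that $f(S)\ge|S|\gamma(p)$ for every nonempty ordered $S$, when $M$ is large in terms of $p$ and $m$.

Suppose that $S$ contains two users that are incomparable in the coordinatewise order. The one that comes later in $S$ has the larger coordinate on some subchannel. On it, this user reaches the earlier user's receiver with signal-to-noise ratio at least $pM$. The MAC must simulate this link, so $f(S)\ge\gamma(pM)\ge K\gamma(p)$.

Otherwise $S$ is a chain. Each step along a chain enters a new row or a new column, so $S$ meets at least $|S|+1$ rows and columns in total. By (\ref{eq:F}), each of them contributes at least $\gamma(p/(1+Kp/M))$ to $F_1(S)+F_2(S)$. Since $f(S)$ is a valid outer bound, $f(S)\ge F_1(S)+F_2(S)\ge|S|\gamma(p)$ for large $M$.

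Thus the inequalities allow the sum rate $m^2\gamma(p)$. By (\ref{eq:Fblocks}) and Theorem~\ref{thm:two}, $C_\Sigma\le2m\gamma(mp)+K\log6$. Let $p\to\infty$.
\end{IEEEproof}

\section{Sum Capacity of More Than Two Subchannels}
\label{sec:more}
In this section $P_{j,l}=s^{\phi_{j,l}}$ and $N_{i,l}=s^{\nu_{i,l}}$, with integer exponents and $s>1$. The sum GDoF is
\[
d_\Sigma=\limsup_{s\to\infty}\frac{C_\Sigma}{\frac12\log s}.
\]
For $L\le2$, (\ref{eq:F}) and Theorem~\ref{thm:two} give
\begin{equation}
\label{eq:gdof}
d_\Sigma=\sum_l\operatorname{length}\Big(\bigcup_i\,[\nu_{i,l},\phi_{i,l}]\Big),
\end{equation}
where an interval is empty if $\phi_{i,l}<\nu_{i,l}$. Indeed, the pre-log of the $i$-th term of (\ref{eq:F}) is the length that the $i$-th interval adds to the preceding ones.

Our examples use subchannels that have weak direct links but let receivers overhear other users. Decoding interference on one subchannel in order to cancel it on another is a known source of inseparability for two users \cite{SSEP}. Here we arrange it for $K$ users with few rank-one subchannels.

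Give each user $i$ a point $z_i\in\bbZ^q$ and an axis-parallel box $B_i\subset\bbZ^q$ that contains $z_i$. Let
\[
U_i=\{j:z_j\in B_i\}.
\]
The associated \emph{box channel} has $L=2q+1$ subchannels. On the \emph{main} subchannel, all powers are $s$ and all noise variances are $1$. For each coordinate $c\in[q]$ and each sign $\sigma=\pm1$, there is a \emph{side} subchannel $l$ with
\[
\phi_{j,l}=(K+1)\,\sigma z_j(c),\quad
\nu_{i,l}=(K+1)\max_{z\in B_i}\sigma z(c).
\]
If $j\in U_i$, then $P_{j,l}\le N_{i,l}$ on every side subchannel. If $j\notin U_i$, then $P_{j,l}\ge s^{K+1}N_{i,l}$ on at least one.

\subsection{Achievability}
\begin{lem}
\label{lem:boxach}
Let $A$ be a set of users with $U_i\cap A=\{i\}$ for all $i\in A$. Then the box channel has $C_\Sigma\ge|A|\gamma(s)$ for all large $s$.
\end{lem}
\begin{IEEEproof}
Only the users of $A$ transmit. Each has a message of rate just below $\gamma(s)$. It sends this message on every subchannel, with independent Gaussian codebooks at full power.

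Consider a receiver $i\in A$ and a side subchannel $l$. Each transmitter has power either at most $N_{i,l}$ or at least $s^{K+1}N_{i,l}$. The receiver treats the first kind as noise and decodes the second kind jointly. All the MAC constraints hold as soon as
\[
K\gamma(s)\le\gamma\big(s^{K+1}/(K+1)\big),
\]
which is true for large $s$. In this way receiver $i$ learns the messages of all other users of $A$. It cancels them on the main subchannel and decodes its own message there.
\end{IEEEproof}

\subsection{Outer Bound}
A \emph{polymatroid} is a nondecreasing submodular set function $r$ with $r(\emptyset)=0$. The next lemma is an analogue of the polymatroid bound for index coding \cite{BKL}.

\begin{lem}
\label{lem:boxconv}
For every box channel there is a polymatroid $r$ on $[K]$ with $r([K])\le1$ and
\[
d_\Sigma\le\sum_{i=1}^K\big[r(U_i)-r(U_i\setminus\{i\})\big].
\]
\end{lem}
\begin{IEEEproof}
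All receivers have statistically identical outputs on the main subchannel. We may take them to be the same signal $Y$. For a code of length $n$, put
\[
r(A)=\frac{I(W_A;Y^n\mid W_{A^c})}{n\gamma(Ks)}.
\]
Then $r(\emptyset)=0$ and $r([K])\le1$. For $i\in A$, the chain rule and the independence of the messages give
\[
r(A)-r(A\setminus\{i\})=\frac{I(W_i;Y^n,W_{A^c})}{n\gamma(Ks)}.
\]
This is nonnegative and nonincreasing in $A$, so $r$ is a polymatroid.

Give receiver $i$ the messages outside $U_i$. On each side subchannel, the signal that it cannot cancel has power at most $KN_{i,l}$. Hence the side subchannels together supply at most $2qn\gamma(K)$ further bits of information. By Fano's inequality,
\[
R_i\le\gamma(Ks)\big[r(U_i)-r(U_i\setminus\{i\})\big]+2q\gamma(K)+o(1)
\]
as $n\to\infty$. The polymatroids with $r([K])\le1$ form a compact set. Sum over $i$, bound the sum by its maximum over this set, and let $n$ and then $s$ tend to infinity.
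\end{IEEEproof}

\subsection{Three Subchannels}
\begin{thm}
\label{thm:three}
For $L=3$ and every $K$, the supremum of $C_\Sigma/C_\Sigma^{\sep}$ over all positive powers and noise variances equals $K$.
\end{thm}
\begin{IEEEproof}
Each rate is at most the single-user capacity $\sum_l\gamma(P_{i,l}/N_{i,l})$, which is at most $C_\Sigma^{\sep}$. So the ratio never exceeds $K$.

Take the box channel with $q=1$, $z_i=i$ and $B_i=\{i\}$. Lemma~\ref{lem:boxach} with $A=[K]$ gives $C_\Sigma\ge K\gamma(s)$ for large $s$. On both side subchannels $P_{i,l}=N_{i,l}$, so each has sum capacity at most $K/2$. Therefore $C_\Sigma^{\sep}\le\gamma(Ks)+K$, and the ratio tends to $K$ as $s\to\infty$.
\end{IEEEproof}

\subsection{Five Subchannels}
We reduce graph $3$-coloring, which is NP-complete \cite{GJ}, to computing $d_\Sigma$. The layout follows the grid tiling reductions of Marx \cite{Marx}. The main task is to show that no code can reach the target sum rate unless a coloring exists.

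Let $G$ be a simple graph on $[m]$, with $m\ge3$. Colors are denoted by $\alpha,\beta\in\{0,1,2\}$. We build a box channel with $q=2$, and hence $L=5$. It has two kinds of users.

\emph{Tile users.} For each $(u,v)\in[m]^2$, the tile $\Gamma_{uv}$ has a user $(u,v,\alpha,\beta)$ for each allowed pair of colors. If $u=v$, the allowed pairs are those with $\alpha=\beta$. If $uv$ is an edge, they are those with $\alpha\ne\beta$. Otherwise all pairs are allowed. The user's point is $(3u+\alpha,3v+\beta)$, and its box is $[3u,3u+2]\times[3v,3v+2]$. Thus $U_i=\Gamma_{uv}$ for $i\in\Gamma_{uv}$.

Let $V_{u\alpha}$ be the set of tile users of the form $(u,\cdot,\alpha,\cdot)$. Let $V'_{v\beta}$ be the set of those of the form $(\cdot,v,\cdot,\beta)$.

\emph{Test users.} For each $(u,\alpha)$ there is a user $i$ with point $(3u+\alpha,0)$ and box $\{3u+\alpha\}\times[0,3m+2]$. It has $U_i=V_{u\alpha}\cup\{i\}$. For each $(v,\beta)$ there is a user $i$ with point $(0,3v+\beta)$ and box $[0,3m+2]\times\{3v+\beta\}$. It has $U_i=V'_{v\beta}\cup\{i\}$.

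\begin{lem}
\label{lem:color}
This channel has $d_\Sigma\ge m^2+4m$ if and only if $G$ is $3$-colorable.
\end{lem}
\begin{IEEEproof}
Let $(\alpha_u)$ be a proper coloring. Take the $m^2$ tile users $(u,v,\alpha_u,\alpha_v)$, together with the $4m$ test users of the sets $V_{u\alpha}$ and $V'_{u\alpha}$ with $\alpha\ne\alpha_u$. Lemma~\ref{lem:boxach} applies to this set and gives $d_\Sigma\ge m^2+4m$.

Conversely, suppose that $d_\Sigma\ge m^2+4m$, and let $r$ be given by Lemma~\ref{lem:boxconv}.

\emph{Step 1: equalities.} Put
\[
\rho_u=\sum_\alpha r(V_{u\alpha}),\qquad\rho'_v=\sum_\beta r(V'_{v\beta}).
\]
By monotonicity and subadditivity, both are at least $r(\Gamma_{uv})$. By submodularity, the terms of Lemma~\ref{lem:boxconv} that belong to one tile sum to at most $r(\Gamma_{uv})$. The term of the test user of a set $V$ is at most $1-r(V)$. Hence
\begin{align*}
d_\Sigma&\le\sum_{u,v}r(\Gamma_{uv})+6m-\sum_u\rho_u-\sum_v\rho'_v\\
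&\le\Big(1-\frac2m\Big)\sum_{u,v}r(\Gamma_{uv})+6m\ \le\ m^2+4m.
\end{align*}
Equality must hold throughout. Since $m\ge3$, we get
\begin{equation}
\label{eq:tight}
r(\Gamma_{uv})=\rho_u=\rho'_v=1\quad\text{for all }u,v.
\end{equation}

\emph{Step 2: closures.} Let $\cl A=\{j:r(A\cup\{j\})=r(A)\}$. By submodularity, $\cl$ is monotone and idempotent, and $r(\cl A)=r(A)$. From (\ref{eq:tight}),
\[
1=r(\Gamma_{uv})\le\sum_\alpha r(\Gamma_{uv}\cap V_{u\alpha})\le\rho_u=1.
\]
So $r(\Gamma_{uv}\cap V_{u\alpha})=r(V_{u\alpha})$ for each $\alpha$. The same argument applies to the sets $V'_{v\beta}$. Therefore
\begin{equation}
\label{eq:span}
\begin{aligned}
\cl V_{u\alpha}&=\cl(\Gamma_{uv}\cap V_{u\alpha}),\\
\cl V'_{v\beta}&=\cl(\Gamma_{uv}\cap V'_{v\beta}).
\end{aligned}
\end{equation}
On a diagonal tile, $\Gamma_{uu}\cap V_{u\alpha}=\Gamma_{uu}\cap V'_{u\alpha}$. Hence
\begin{equation}
\label{eq:diag}
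\cl V_{u\alpha}=\cl V'_{u\alpha}.
\end{equation}

\emph{Step 3: choosing colors.} We choose $\alpha_1,\ldots,\alpha_m$ in turn so that each set
\[
T_v=\bigcup_{u\le v}\ \bigcup_{\alpha\ne\alpha_u}V_{u\alpha}
\]
has $r(T_v)<1$. This holds for $T_0=\emptyset$. Suppose that it holds for $T_{v-1}$. Put $J_\beta=T_{v-1}\cap V'_{v\beta}$ and $J=\bigcup_\beta J_\beta$. Then $r(J)<1$, and $T_{v-1}\subseteq\cl J$ by (\ref{eq:span}). The union of the three sets $V'_{v\beta}$ contains a tile, so submodularity gives
\[
1=r\Big(\bigcup_\beta V'_{v\beta}\Big)\le r(J)+\sum_\beta\big[r(V'_{v\beta})-r(J_\beta)\big].
\]
Thus $r(J_\beta)<r(V'_{v\beta})$ for some $\beta$. Let $\alpha_v$ be such a color, and put
\[
J^*=J_{\alpha_v}\cup\bigcup_{\beta\ne\alpha_v}V'_{v\beta}.
\]
Since $J\subseteq J^*$, we have $T_{v-1}\subseteq\cl J^*$. By (\ref{eq:diag}), also $T_v\subseteq\cl J^*$. Subadditivity now gives
\[
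r(T_v)\le r(J_{\alpha_v})+\sum_{\beta\ne\alpha_v}r(V'_{v\beta})<\rho'_v=1.
\]

\emph{Step 4: the coloring is proper.} By (\ref{eq:diag}), $\cl T_m$ contains $V_{u\alpha}$ and $V'_{u\alpha}$ whenever $\alpha\ne\alpha_u$. Since $r(\cl T_m)<1=r(\Gamma_{uv})$, every tile has a user outside $\cl T_m$. This user can only be $(u,v,\alpha_u,\alpha_v)$. So the pair $(\alpha_u,\alpha_v)$ is allowed in every tile, and $\alpha_u\ne\alpha_v$ on every edge.
\end{IEEEproof}

The channel has $K\le9m^2+6m$ users, and its exponents are $O(m^3)$ in absolute value. Lemma~\ref{lem:color} therefore proves the following.

\begin{thm}
\label{thm:five}
For $L=5$, it is NP-hard to decide whether $d_\Sigma\ge k$, given $K$, the integer exponents $\phi_{j,l}$ and $\nu_{i,l}$, and an integer $k$. This holds even if all the numbers are written in unary.
\end{thm}

\begin{rem}
Any approximation of $C_\Sigma$ whose additive gap depends only on $K$ and $L$ has pre-log $d_\Sigma$. Unless $\mathrm{P}=\mathrm{NP}$, no such approximation for five subchannels has a pre-log that can be computed in polynomial time, as (\ref{eq:gdof}) can.
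\end{rem}

\section{Conclusion}
\label{sec:conc}
The closed form of \cite{JV}, applied to every subset of users, describes the capacity region of two parallel degraded Gaussian interference channels to within $\log 6$ bits per user. With three subchannels it can understate the sum capacity by a factor approaching $K$. With five, the sum GDoF is NP-hard to compute. We have not determined the best constants for two subchannels, or the complexity of the sum GDoF for three and four.

\end{document}
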